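\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}

\newcommand{\bbR}{\mathbb R}
\newcommand{\bbE}{\mathbb E}
\newcommand{\calE}{\mathcal E}
\newcommand{\calR}{\mathcal R}
\newcommand{\Pac}{\mathcal P_{2,\rm ac}}
\newcommand{\rmd}{{\rm d}}
\newcommand{\dth}{\,\sigma(\rmd\theta)}
\newcommand{\win}[1]{[\![#1]\!]}

\title{Control Effort of Sliced Distribution Steering:\\
The Quadratic Energy Is Critical}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The averaged sliced feedback steers a probability law by combining one-dimensional optimal transport maps. To finish in finite time it needs a gain that is not integrable, so convergence of the law does not show that the control effort is finite. We determine which efforts $\int_0^1\bbE|u(t)|^p\,\rmd t$ can be kept finite when the target is the standard Gaussian and the initial law is only assumed to have finite entropy. In every dimension, the closed-loop trajectories have finite expected length, and one explicit gain makes the effort finite for all $p<2$. This range cannot be enlarged. We construct a law in $\bbR^3$, arbitrarily close to the target in relative entropy, whose sliced flow converges along a curve of infinite Wasserstein length. Every gain that brings this flow to the target has infinite quadratic energy. Finally, we show that a dynamic controller removes the obstruction. Tracking the sliced trajectory through the remaining-horizon Gramian steers any controllable time-invariant linear system from any finite-entropy law to any nondegenerate Gaussian, exactly and with finite quadratic energy.
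\end{abstract}

\noindent\textbf{Keywords:} Sliced Wasserstein flow, distribution steering, control energy, entropy dissipation, linear dynamical systems

\section{Introduction}

Optimal transport gives the least energy needed to move the state law of a linear system to a target \cite{CGP17}, at the price of computing a map in the full state space. Ito and Dong \cite{ID26a,ID26} proposed a feedback that needs only transport maps between one-dimensional projections. For the single integrator, its closed loop is a time change of the sliced Wasserstein flow \cite{Bon13}, the continuous counterpart of iterative distribution transfer \cite{PKD07}. A gain that diverges at the terminal time compresses the whole infinite-time flow into the steering horizon.

This compression may be expensive. For a particular gain, \cite[Theorem~2]{ID26} expresses the energy as $nSW_2^2(\rho_0,\rho_1)\int_0^1\chi(t)^{-1}\rmd t$, where $\chi\in[0,1]$ measures how well the projected displacements agree. The integral is shown there to be finite when both endpoint laws are Gaussian. For other initial laws, a lower bound on $\chi$ is assumed. It is thus not clear whether the energy is finite, or even whether the input is integrable and the state has a terminal value.

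We answer these questions for a Gaussian target and initial laws of finite entropy. Theorem~\ref{thm:finite} shows that the trajectories have finite expected length and that the $L^p$ effort can be made finite for every $p<2$. It requires no smoothness, positivity or smallness of the initial density. Theorem~\ref{thm:infinite} shows that this fails at $p=2$, which is the case of the usual control energy. Theorem~\ref{thm:linear} recovers finite energy with a dynamic controller. It applies in continuous time to underactuated systems, for which \cite{ID26} gives a realization on finite partitions.

The closest earlier result is due to Cozzi and Santambrogio \cite{CS25}. Under the same hypotheses, they proved by an entropy argument that $SW_2^2$ decays like $1/s$ in the flow time $s$. This bounds the length travelled on each dyadic time interval, but does not bound the total. When studying the limiting flow map, they take its existence as a hypothesis, and Theorem~\ref{thm:finite} verifies that hypothesis for the Gaussian target. Rates for randomized slice matching between Gaussian or elliptic laws appear in \cite{TBN26}. For the related flows of negative Sobolev norms of order greater than one, \cite{CCCF26} obtains rates for regular data near the target. Some restriction on the target is necessary, since Choi and Seo \cite{ChS26} found smooth positive densities of finite entropy for which the flow does not converge to its target.

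Section~\ref{sec:prelim} formulates the problem, and Section~\ref{sec:main} states the results for the single integrator. Sections~\ref{sec:finite} and~\ref{sec:infinite} prove the positive and negative results and can be read independently. Section~\ref{sec:linear} treats linear systems. The longer auxiliary proofs are collected in the appendices.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\subsection{Sliced flow to a Gaussian target}

Let $n\ge2$, let $\sigma$ be the uniform probability measure on the unit sphere of $\bbR^n$, and let $\Pac$ be the set of probability densities with finite second moment. The target is the standard Gaussian density $\gamma$. Its one-dimensional density and distribution function are $\phi$ and $\Phi$. A target $\mathcal N(m_1,\Sigma_1)$ with $\Sigma_1\succ0$ reduces to this case if the slices are taken in the coordinates $\Sigma_1^{-1/2}(x-m_1)$.

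Write $\calR_\theta g(y)$ for the integral of $g$ over the hyperplane $\{\theta^\top x=y\}$. For $\rho\in\Pac$, let $F_\theta$ be the distribution function of $\rho_\theta:=\calR_\theta\rho$, and set
\[
T_\theta:=\Phi^{-1}\circ F_\theta,\qquad f_\theta(y):=T_\theta(y)-y,\qquad
v[\rho](x):=\int f_\theta(\theta^\top x)\,\theta\dth .
\]
The map $T_\theta$ is the optimal map from $\rho_\theta$ to $\phi$. On the interval $I_\theta:=\{0<F_\theta<1\}$ it is locally absolutely continuous and satisfies $\rho_\theta=\phi(T_\theta)T_\theta'$.

A \emph{sliced flow} is a $W_2$-continuous curve $(\rho_s)_{s\ge0}$ in $\Pac$ that solves $\partial_s\rho_s+\nabla\cdot(\rho_sv_s)=0$ weakly, with $v_s:=v[\rho_s]$. We often omit $s$. Put
\[
r(s)^2:=SW_2^2(\rho_s,\gamma)=\iint f_\theta^2\rho_\theta\,\rmd y\dth,\qquad
D(s):=\int|v_s|^2\rho_s\,\rmd x\le r(s)^2 .
\]
By \cite[Proposition~1]{ID26}, $r^2$ is locally absolutely continuous and
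\begin{equation}\label{eq:descent}
\frac{\rmd}{\rmd s}r(s)^2=-2D(s).
\end{equation}
The superposition principle \cite[Theorem~8.2.1]{AGS08} provides a random, locally absolutely continuous path with $X_s\sim\rho_s$ and $\dot X_s=v_s(X_s)$.

\subsection{Problem formulation}

A \emph{gain} is a nonnegative, locally integrable function $\lambda$ on $[0,1)$. With $s(t):=\int_0^t\lambda$, the averaged sliced feedback for $\dot x=u$ and its closed-loop state are
\[
u(t)=\lambda(t)\,v_{s(t)}(x(t)),\qquad x(t)=X_{s(t)} .
\]
The gain \emph{reaches the target} if $r(s(t))\to0$ as $t\nearrow1$. Its $L^p$ effort is
\[
\calE_p(\lambda):=\int_0^1\bbE|u(t)|^p\,\rmd t .
\]
Thus $\calE_1$ is the expected path length and $\calE_2$ is the control energy of \cite{ID26}.

\begin{problem}
Let $\rho_0\in\Pac$ have finite relative entropy $H_0:=\int\rho_0\log(\rho_0/\gamma)\,\rmd x$. For which $p\ge1$ must there be a gain that reaches the target with $\calE_p(\lambda)<\infty$?
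\end{problem}

\section{Control Effort for the Single Integrator}\label{sec:main}

\subsection{Entropy dissipation}

The argument of \cite{CS25} bounds $\int_0^\infty r^2\,\rmd s$. Both of our main proofs use a derivative term that is discarded there. Define
\[
J(s):=r(s)^2+\int\!\!\int_{I_\theta}f_\theta'(y)^2\,\phi(T_\theta(y))\,\rmd y\dth .
\]

\begin{proposition}[\bf Existence and dissipation]\label{prop:basic}
Every $\rho_0\in\Pac$ is the initial value of a sliced flow, which can be chosen radial if $\rho_0$ is radial. If $H_0<\infty$, then along every sliced flow $X_s$ is almost surely a function of $X_0$, and
\begin{equation}\label{eq:basic}
\int_0^\infty J\,\rmd s\le H_0,\qquad r(S)^2\le\frac{H_0}{S},\qquad
\int_S^\infty D\,\rmd s\le\frac{H_0}{2S}.
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

\subsection{The critical exponent}

\begin{theorem}[\bf Finite effort for $p<2$]\label{thm:finite}
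Suppose that $H_0<\infty$. Along every sliced flow, $X_s$ converges almost surely to a random variable $X_\infty\sim\gamma$. For every $N\ge1$ and $S\ge2$,
\begin{equation}\label{eq:length}
\int_S^\infty\bbE|\dot X_s|\,\rmd s+\bbE|X_S-X_\infty|^2\le C_N(\log S)^{-N}.
\end{equation}
Moreover, $\calE_1(\lambda)\le C$ for every gain, and the gain
\begin{equation}\label{eq:gain}
\lambda_*(t):=(1-t)^{-2}e^{1/(1-t)}
\end{equation}
reaches the target with $\calE_p(\lambda_*)\le C_p$ for all $1\le p<2$. Apart from their subscripts, the constants depend only on $n$ and an upper bound for $H_0$.
\end{theorem}

\begin{theorem}[\bf Infinite energy]\label{thm:infinite}
Let $n=3$. There are radial laws $\rho_0\in\Pac$, with $H_0$ arbitrarily small, such that every radial sliced flow from $\rho_0$ satisfies
\[
\int_0^\infty\sqrt{D(s)}\,\rmd s=\infty .
\]
For such a flow, every gain that reaches the target has $\calE_p(\lambda)=\infty$ for all $p\ge2$.
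\end{theorem}

In particular, finite entropy does not imply the lower bound on $\chi$ assumed in \cite[Theorem~2]{ID26}, or even integrability of $1/\chi$. Uniqueness of the sliced flow is neither claimed nor used. Theorem~\ref{thm:finite} covers all solutions, and Theorem~\ref{thm:infinite} covers all solutions that keep the symmetry of the data.

\section{Finite Length of the Sliced Trajectories}\label{sec:finite}

We work on a window $s\in[S,2S]$ with $S$ large, and write
\[
L:=(\log S)^{1/3},\quad m:=\frac{n-1}2,\quad \mu:=\rho-\gamma,\quad j:=\rho v,\quad
\win{g}:=\int_S^{2S}g\,\rmd s .
\]
Constants $c,C>0$ do not depend on $S$. The notation $a\lessapprox b$ means $a\le Ce^{CL^2}b$. Since $e^{CL^2}=S^{o(1)}$, such a factor is absorbed by any negative power of $S$. By \eqref{eq:basic},
\begin{equation}\label{eq:window}
\win{J}\le C,\qquad r^2+\win{D}\le C/S,\qquad \win{\|j\|_1}\le\win{\sqrt D}\le C.
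\end{equation}
We shall improve the bound on $\win{\|j\|_1}$ by an arbitrary power of $L$.

Let $B_R$ be the centered ball of radius $R$. For $R\ge1$, fix smooth cutoffs $0\le\kappa_R\le1$, equal to one on $B_R$ and zero outside $B_{R+1}$, with derivatives bounded independently of $R$. Let $\Delta_kg=\psi_k*g$, $k\ge0$, be a standard radial Littlewood--Paley decomposition. The spectrum of $\psi_k$ lies in $\{|\xi|\le2^{k+1}\}$, and also in $\{|\xi|\ge2^{k-1}\}$ if $k\ge1$. Norms refer to Lebesgue measure unless indicated otherwise, and $\langle\cdot,\cdot\rangle_\gamma$ is the inner product of $L^2(\gamma)$.

Set $b(x,\theta):=\gamma(x)/\phi(\theta^\top x)$. For a vector field $w$, define
\[
Pw(x):=\int\theta\;\calR_\theta\bigl(b(\cdot,\theta)\,\theta^\top w\bigr)(\theta^\top x)\dth
=\int\theta\;\bbE_\gamma\bigl[\theta^\top w(X)\mid\theta^\top X=\theta^\top x\bigr]\dth .
\]
This operator is a contraction on $L^\infty$. Its Lebesgue adjoint on $L^1$ is denoted by $P^*$.

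\subsection{Estimates for the length bound}

The first lemma shows that $\partial_s(\gamma v)\approx-P^*j$ on large balls. If $j$ could be replaced by $\gamma v$, this would be a damped linear equation for the velocity.

\begin{lemma}[\bf Local linearization]\label{lem:local}
The following hold on $[S,2S]$.
\begin{enumerate}
\item[(a)] For every $\theta$, $W_2(\rho_\theta,\phi)+\|F_\theta-\Phi\|_\infty\le S^{-c}$. Hence $\rho(|x|>R)\le Ce^{-cR^2}$ for $R\le L$.
\item[(b)] The field $v$ is a continuous gradient on $B_{3L}$, and $V:=\kappa_{2L}v$ satisfies
\[
\|\mu\|_{H^{-m-1}}+\|V\|_{H^m}\lessapprox r,\quad
\|\mu\|_{H^{-m}}+\|V\|_{H^{m+1}}\lessapprox\sqrt J,\quad
\win{\|V\|_{H^{m+1/2}}^2}\le S^{-c}.
\]
\item[(c)] On $B_{3L}$ we have $\gamma v=Y+Q$, where $\partial_sY=-P^*j$ and
\[
\|\kappa_{2L}Y\|_{H^m}\lessapprox r,\quad
\|Q\|_{W^{1,1}(B_{3L})}\lessapprox J,\quad
\|\partial_sQ\|_{L^1(B_{3L})}\lessapprox r\sqrt D .
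\]
\end{enumerate}
\end{lemma}

Low frequencies are controlled by diagonalizing $P$ on polynomials.

\begin{lemma}[\bf Smooth test fields]\label{lem:low}
For every integer $N\ge n$ and every $w\in C_c^N(B_L;\bbR^n)$,
\[
\win{|\langle v,w\rangle_\gamma|}\le C_NL^{-N/2}\|w\|_{C^N}.
\]
\end{lemma}

The density $\rho$ may vanish or be unbounded, so $j$ and $\gamma v$ are not comparable pointwise. The next lemma compares them one frequency at a time, using only positivity and a weak norm of the density.

\begin{lemma}[\bf Change of density]\label{lem:density}
Let $\nu\in L^1\cap H^{-m}$ with $\nu\ge-1$, and let $U\in H^{m+1}$ have compact support. Set $E:=\|U\|_{H^{m+1/2}}\|\nu\|_{H^{-m}}$ and $\eta:=1/(n+2)$. Then, for $k\ge1$ and with $C=C(n)$,
\begin{align}
\int|U|(1+\nu)\,\rmd x&\le C\sum_{l\ge0}\|\Delta_lU\|_1+CE,\label{eq:den1}\\
\|\Delta_k(\nu U)\|_1&\le C2^{-\eta k}(\|U\|_1+E)
+C2^{mk}\|\nu\|_{H^{-m}}\Bigl(\int|U|^2(1+\nu)\,\rmd x\Bigr)^{1/2}.\label{eq:den2}
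\end{align}
\end{lemma}

The last lemma expresses the damping at high frequencies. It is essential that the first line of its bound grows only polynomially in $R$.

\begin{lemma}[\bf Local damping]\label{lem:damp}
Let $R\ge1$ and $\kappa:=\kappa_{R+2}$. Let $Z_s$ be an absolutely continuous curve of $L^1$ vector fields with $\partial_sZ=-\kappa P^*j+h$. Then, for all integers $k,M\ge1$,
\begin{align*}
2^{-k}\win{\|\Delta_k\nabla\cdot Z\|_{L^1(B_{R+1})}}
\le{}&C_MR^{C_M}\win{\|\Delta_k(Z-\kappa j)\|_1+2^{-k}\|\kappa j\|_1}\\
&+C_MR^{C_M}e^{R^2}2^{2mk}\bigl(\|\Delta_kZ_S\|_1+\win{\|h\|_1}+2^{-Mk}\bigr).
\end{align*}
\end{lemma}

These four lemmas are proved in Appendix~\ref{app:finite}.

\subsection{Proof of Theorem~\ref{thm:finite}}

Fix $N,A\ge1$, on which the constants and the threshold for $S$ may now depend. All radii below lie in $[1,2\sqrt{A\log L}]$. Set
\[
U_R:=\kappa_R\gamma v,\qquad \nu:=\kappa_{2L}\mu/\gamma,\qquad
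\Lambda(R):=\win{\|U_R\|_1+\|\kappa_Rj\|_1}<\infty .
\]
Then $\nu\ge-1$, $(1+\nu)U_R=\kappa_Rj$ and $\int|U_R|^2(1+\nu)\le D$. Lemma~\ref{lem:local}(b) gives $\|\nu\|_{H^{-m}}\lessapprox\sqrt J$, and the quantity $E$ of Lemma~\ref{lem:density} satisfies $\win E\le S^{-c}$. Choose integers with
\[
2^{k_0}\asymp L^{1/4},\qquad 2^{k_1}\asymp S^{1/(4n)},\qquad 2^{k_2}\asymp S^{1/n}.
\]
For $g$ supported in $B_L$ and $0\le a\le m+1$, the Cauchy--Schwarz inequality and the decay of $\psi_k$ give
\begin{equation}\label{eq:bern}
\|\Delta_kg\|_1\le CL^{n/2}2^{-ak}\|g\|_{H^a}.
\end{equation}

\emph{Step 1: extreme frequencies.} For $k\le k_0$, apply Lemma~\ref{lem:low} of order $N'$ to the fields $\kappa_R\psi_k(x-\cdot)e_i$ and integrate in $x$. This yields
\[
\win{\|\Delta_kU_R\|_1}\le CR^n2^{k(N'+n)}L^{-N'/2},
\]
whose sum over $k\le k_0$ is at most $CL^{-N}$ if $N'$ is large. By \eqref{eq:bern},
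\[
\sum_{k>k_2}\win{\|\Delta_kU_R\|_1}\lessapprox2^{-(m+1)k_2}\win{\sqrt J}\le CS^{-1/(2n)}.
\]
Therefore \eqref{eq:den1} gives
\begin{equation}\label{eq:middle}
\Lambda(R)\le C\sum_{k_0<k\le k_2}\win{\|\Delta_kU_R\|_1}+CL^{-N}.
\end{equation}

\emph{Step 2: a preliminary bound.} From now on, $k_0<k\le k_2$. We have $2^{mk}\win{\sqrt{JD}}\le CS^{-1/(2n)}$, so \eqref{eq:den2} implies
\begin{equation}\label{eq:compare}
\win{\|\Delta_k(\kappa_Rj-U_R)\|_1}\le C2^{-\eta k}\Lambda(R)+S^{-c}.
\end{equation}
Insert this in \eqref{eq:middle}, use $\win{\|\Delta_k(\kappa_Rj)\|_1}\le C$, and absorb the small multiple of $\Lambda(R)$. We obtain
\begin{equation}\label{eq:crude}
\Lambda(R)\le C\log S=CL^3 .
\end{equation}

\emph{Step 3: contraction.} Since $v$ is a gradient, $\|\operatorname{curl}U_R\|_1\le CR\|U_{R+2}\|_1$. Since $U_R=\kappa_RU_{R+2}$ and $\int|z||\nabla\psi_k(z)|\rmd z\le C$, we also have
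\[
\|\Delta_k\nabla\cdot U_R-\kappa_R\Delta_k\nabla\cdot U_{R+2}\|_1\le C\|U_{R+2}\|_1 .
\]
The field $\Delta_kU_R$ is recovered from its divergence and curl by kernels of $L^1$ norm $O(2^{-k})$. Hence
\begin{equation}\label{eq:divcurl}
\|\Delta_kU_R\|_1\le C2^{-k}\bigl(\|\Delta_k\nabla\cdot U_{R+2}\|_{L^1(B_{R+1})}+R\|U_{R+2}\|_1\bigr).
\end{equation}
We apply Lemma~\ref{lem:damp} in two ways, using Lemma~\ref{lem:local}(c).
\begin{itemize}
\item For $k\le k_1$, take $Z=U_{R+2}$ and $h=\kappa\,\partial_sQ$. Then $2^{2mk}\win{\|h\|_1}\lessapprox S^{1/4-1/2}$.
\item For $k>k_1$, take $Z=\kappa Y$ and $h=0$. Then $U_{R+2}-Z=\kappa Q$, and
\[
\win{\|\Delta_k(\kappa Q)\|_1+2^{-k}\|\Delta_k\nabla\cdot(\kappa Q)\|_1}\lessapprox2^{-k}\win J\le CS^{-1/(4n)}.
\]
\end{itemize}
In both cases, \eqref{eq:bern} gives $2^{2mk}\|\Delta_kZ_S\|_1\lessapprox2^{mk}r(S)\le CS^{-1/(2n)}$. Combining the lemma with \eqref{eq:compare}, \eqref{eq:divcurl} and $e^{R^2}\le L^{4A}$, we find
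\[
\win{\|\Delta_kU_R\|_1}\le C_MR^{C_M}\bigl(2^{-\eta k}\Lambda(R+2)+L^{4A}2^{(2m-M)k}+S^{-c}\bigr).
\]
Choose $M$ large in terms of $A$ and $N$. Since $R^{C_M}=L^{o(1)}$, \eqref{eq:middle} becomes
\[
\Lambda(R)\le L^{-\eta/8}\Lambda(R+2)+CL^{-N}.
\]
Start from $R=\sqrt{A\log L}$, iterate $\lceil8(N+3)/\eta\rceil$ times and use \eqref{eq:crude}. This gives $\Lambda(R)\le CL^{-N}$.

\emph{Step 4: conclusion.} By Lemma~\ref{lem:local}(a) and the Cauchy--Schwarz inequality,
\[
\win{\bbE|\dot X_s|}\le\Lambda(R)+Ce^{-cR^2}\win{\sqrt D}\le CL^{-N}+CL^{-cA},
\]
where $c$ is independent of $A$. As $A$ and $N$ are arbitrary, summing over dyadic windows proves the first bound in \eqref{eq:length}. Bounded values of $S$ are covered by \eqref{eq:window}. On $[0,2]$ we have $D\le r(0)^2\le2H_0$ by Talagrand's inequality. Thus $\calE_1\le C$ for every gain and $X_\infty$ exists. Its law is $\gamma$ because $r(s)\to0$.

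For the second bound in \eqref{eq:length}, use
\[
|x-x'|^2\le2L|x-x'|+4|x|^2\mathbf 1_{|x|>L}+4|x'|^2\mathbf 1_{|x'|>L}.
\]
Lemma~\ref{lem:local}(a), applied to the coordinate directions, gives $\bbE[|X_S|^2\mathbf 1_{|X_S|>L}]\le Ce^{-cL^2}$. The same holds for $X_\infty$, and the bound follows.

Finally, H\"older's inequality gives, for $1\le p<2$ and every $N$,
\[
\win{\bbE|\dot X_s|^p}\le\win{\bbE|\dot X_s|}^{2-p}\win D^{p-1}\le C_{N,p}S^{1-p}(\log S)^{-N}.
\]
For the gain \eqref{eq:gain}, $s(t)=e^{1/(1-t)}-e$ and $\lambda_*=(s+e)\log^2(s+e)$. Hence $\calE_p(\lambda_*)=\int_0^\infty\lambda_*^{p-1}\,\bbE|\dot X_s|^p\,\rmd s\le C_p$. \qed

\section{An Initial Law with Infinite Energy}\label{sec:infinite}

The idea is to pack a Gaussian tail of mass $\varepsilon$, located at radius $R$, into about $K$ layers of geometrically decreasing thickness. This costs entropy of order $\varepsilon K$. The flow peels off the layers one at a time, and each moves a distance of order $1/R$. Since these motions are not simultaneous, their lengths in $L^2$ add up to about $K\sqrt{\varepsilon/K}/R=\sqrt{\varepsilon K}/R$. There is just enough room in the Gaussian tail for a sequence of such shells whose entropies are summable and whose lengths are not.

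\subsection{Construction and radial dynamics}

Let $n=3$. Set $\varepsilon_k:=(k!)^{-3}$ and define $R_k$ by $\gamma(|x|>R_k)=\varepsilon_k$, so that $R_k^2\asymp k\log k$. For large $k$, put
\[
A_k:=(\log\log k)^{1/3},\qquad
K_k:=\Bigl\lceil\frac1{\varepsilon_kR_k^2A_k^4}\Bigr\rceil,\qquad
S_k:=A_kR_k^2K_k\asymp\frac1{\varepsilon_kA_k^3}.
\]
Fix a large $k_*$ and let $\rho_0=\gamma$ on $B_{R_{k_*}}$. For each $k\ge k_*$, define radii $a_{k,i}$ by
\[
a_{k,i}^3=R_k^3(1+8^{-i}\varepsilon_k),\qquad 1\le i\le8K_k+1 .
\]
They lie in $(R_k,R_{k+1})$. Spread the mass $(\varepsilon_k-\varepsilon_{k+1})/(8K_k)$ uniformly on each of the $8K_k$ \emph{layers} $\{a_{k,i+1}<|x|\le a_{k,i}\}$, and set $\rho_0=0$ elsewhere. Then $\rho_0\in\Pac$, and $\log(\rho_0/\gamma)\le CK_k$ on the layers of the $k$th shell. Therefore
\[
H_0\le C\sum_{k\ge k_*}\varepsilon_kK_k\le C\sum_{k\ge k_*}\frac1{k\log k\,(\log\log k)^{4/3}}.
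\]
Both $H_0$ and $r(0)^2\le2H_0$ are arbitrarily small for large $k_*$.

Consider a radial sliced flow from $\rho_0$. The projected density $p$ and the odd map $T$ do not depend on $\theta$. A coordinate of a uniform point on the sphere in $\bbR^3$ is uniform on $[-1,1]$. Consequently, $p$ and the radius $a=|X_s|$ satisfy
\begin{equation}\label{eq:radial}
p(y)=\int_{|x|>|y|}\frac{\rho(x)}{2|x|}\,\rmd x,\qquad
\dot a+\frac a3=\int_0^1T(at)\,t\,\rmd t=\frac1{a^2}\int_0^ayT(y)\,\rmd y .
\end{equation}
In particular, $a(s)\ge e^{-s/3}a(0)$, so $\rho_s$ has unbounded support. Hence $T$ is finite and jointly continuous in $(s,y)$, and the equation for $a>0$ is locally Lipschitz. Its solutions are unique and strictly ordered. They are global by comparison with the paths $|X_s|$.

\subsection{Estimates for one shell}

Fix a large $k$ and omit it from $\varepsilon,R,A,K,S$. Let $a_*(s)$ and $a_i(s)$ be the solutions starting at $R_k$ and $a_{k,i}$. Define the relative gaps and a threshold by
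\[
\zeta_i:=\frac{a_i^3}{a_*^3}-1,\qquad \delta:=\frac{c_1}{AR^2},
\]
where the small constant $c_1$ is chosen below. Initially $\zeta_{i+1}=\zeta_i/8$ and $\zeta_1<\delta$.

\begin{lemma}[\bf Position, speed and distortion]\label{lem:shell}
Every solution between $a_*$ and $a_1$ satisfies $0\le\dot a+a/3\le CR$ and $1\le a\le CR$. For $s\ge\varepsilon^{-1/2}$ it satisfies $a\ge cR$. Moreover,
\begin{equation}\label{eq:distortion}
\frac{\rmd}{\rmd s}\log\frac{\zeta_{i+1}}{\zeta_i}\le\dot\zeta_i+\frac{CR}{a_*}\,\zeta_i .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:radial}, $\dot a+a/3$ is nonnegative and nondecreasing in $a$. It is therefore at most its average over the particles beyond $a_1$, which have mass $\varepsilon_{k+1}$. Each $T(\theta^\top X_s)$ is standard Gaussian, so this average is at most $C\sqrt{\log(1/\varepsilon_{k+1})}\le CR$. It follows that $a\le CR$.

The elementary inequality \eqref{eq:kolm} of Appendix~\ref{app:finite} gives $1-\Phi(a_*)\le\varepsilon+Cr(s)^{2/3}$. The two lower bounds follow from $r(s)\le r(0)$ and $r(s)^2\le H_0/s$, respectively.

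By \eqref{eq:radial}, the quantity $\alpha_i:=1+\frac{\rmd}{\rmd s}\log(a_i^3-a_*^3)$ is the mean of $T(y)/y$ over $[a_*,a_i]$ with respect to $\rmd(y^3)$. Since $T$ is nonnegative and nondecreasing there, $\alpha_{i+1}\le(a_i/a_*)\alpha_i\le(1+\zeta_i)\alpha_i$. Thus
\[
\frac{\rmd}{\rmd s}\log\frac{\zeta_{i+1}}{\zeta_i}=\alpha_{i+1}-\alpha_i
\le\zeta_i\alpha_i=\dot\zeta_i+\zeta_i\Bigl(1+\frac{3\dot a_*}{a_*}\Bigr),
\]
which proves \eqref{eq:distortion}.
\end{proof}

\begin{lemma}[\bf A thin shell dissipates entropy]\label{lem:thin}
If $\zeta_K(s)\le\delta$, then $J(s)\ge c\varepsilon/R^2$.
\end{lemma}

\begin{proof}
Let $p_*:=p(a_*)$. The mass between $a_*$ and $a_K$ is at least $\frac78(\varepsilon-\varepsilon_{k+1})$, and the mass beyond $a_K$ is at most $\varepsilon/8+\varepsilon_{k+1}$. By \eqref{eq:radial}, $p$ is nonincreasing on $(0,\infty)$ and
\[
p_*\ge c\varepsilon/R,\qquad p(a_K)\le p_*/6 .
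\]
Set $g:=\phi(T)$. Then $g'=-Tp$ and $J\ge\int_0^\infty(p-g)^2/g\,\rmd y$. Wherever $g\ge p_*/4$, we have $T\le CR$, and hence $|g'|\le CRp$. Let $\ell=c_2/R$, with $c_2$ so small that $CR\ell\le1/6$. For large $k$, $a_K-a_*\le a_*\delta\le\ell/2$.

If $g(a_*)\le p_*/2$, then $g\le p_*/2+p/6\le2p/3$ on $[a_*-\ell,a_*]$, where $p\ge p_*$. Otherwise, $g\ge p_*/3\ge2p$ on $[a_*+\ell/2,a_*+\ell]$. In either case, $(p-g)^2/g\ge p_*/12$ on an interval of length $\ell/2$.
\end{proof}

\begin{lemma}[\bf Opening a shell requires length]\label{lem:open}
If $\zeta_K$ reaches $\delta$ by time $S_k$, then
\[
\int_{S_{k-1}}^{S_k}\sqrt D\,\rmd s\ge c\sqrt{\varepsilon K}\,R\delta .
\]
\end{lemma}

\begin{proof}
Let $\tau_i$ be the first time at which $\zeta_i=\delta$, so that $\tau_1<\dots<\tau_K\le S$. Call $i\le K$ \emph{good} if $\zeta_{i+1}<\zeta_i/4$ on $[0,\tau_i]$. Let $\tau_i'$ be the smaller of $\tau_i$ and the first time at which $\zeta_{i+1}=\zeta_i/4$. If $i$ is not good, integrating \eqref{eq:distortion} gives
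\[
\log2\le\delta+C\int_0^{\tau_i'}\frac R{a_*}\,\zeta_i\,\rmd s .
\]
At a fixed time $s$, the gaps $\zeta_i(s)$ with $\tau_i'>s$ are below $\delta$, and any two of them differ by a factor of at least four. Their sum is therefore at most $2\delta$. Lemma~\ref{lem:shell} also gives $\int_0^SR/a_*\,\rmd s\le R\varepsilon^{-1/2}+CS\le C'S$. Summing over $i$, we see that at most $C\delta S=Cc_1K$ indices are not good. Choose $c_1$ so that this is at most $K/8$. Then there are at least $K/2$ indices $i\le K-2$ for which both $i$ and $i+2$ are good.

Fix such an $i$, and let $X$ and $X'$ be trajectories starting in layers $i+1$ and $i+3$. The quantity $3\log(|X|/|X'|)$ is at most $\delta/4$ at time $\tau_i$. At time $\tau_{i+2}$ it is at least $\log\frac{1+\delta}{1+\delta/4}\ge\delta/2$. Hence
\begin{equation}\label{eq:event}
\int_{\tau_i}^{\tau_{i+2}}\frac{|\dot X_s|+|\dot X_s'|}{a_*(s)}\,\rmd s\ge\frac\delta{12}.
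\end{equation}
The integrand is at most $CR$, so $\tau_{i+2}-\tau_i\ge c\delta/R$. Each time belongs to at most two of the intervals $[\tau_i,\tau_{i+2})$. The number of selected intervals that start before $S_{k-1}$ is thus at most
\[
2+CS_{k-1}R/\delta\le2+Ck^{-3}A^2R^5K=o(K).
\]
At least $K/4$ of them remain, and these lie in $[S_{k-1},S_k]$. On them $a_*\ge cR$, since $S_{k-1}\ge\varepsilon^{-1/2}$. The mean speed within one layer is at most $C\sqrt{KD/\varepsilon}$. Averaging \eqref{eq:event} over $X$ and $X'$ therefore gives
\[
\int_{\tau_i}^{\tau_{i+2}}\sqrt D\,\rmd s\ge c\sqrt{\varepsilon/K}\,R\delta .
\]
Summing over the remaining intervals proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:infinite}}

For each large $k$, either Lemma~\ref{lem:open} applies or Lemma~\ref{lem:thin} applies throughout $[S_{k-1},S_k]$. Both $\sqrt{\varepsilon K}R\delta$ and $(S_k-S_{k-1})\varepsilon/R^2$ are of order $1/(R^2A^3)$. Therefore
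\[
\int_{S_{k-1}}^{S_k}\bigl(J+\sqrt D\bigr)\,\rmd s\ge\frac c{k\log k\,\log\log k}.
\]
The right-hand side is not summable, whereas $\int_0^\infty J\,\rmd s\le H_0$. Hence $\int_0^\infty\sqrt D\,\rmd s=\infty$.

In particular, $r$ does not vanish at a finite flow time, since $D$ would vanish afterwards. A gain that reaches the target thus has $s(t)\to\infty$, and
\[
\calE_2(\lambda)=\int_0^1\lambda(t)^2D(s(t))\,\rmd t\ge\Bigl(\int_0^\infty\sqrt D\,\rmd s\Bigr)^2=\infty .
\]
Jensen's inequality gives the claim for $p>2$. \qed

\section{Finite-Energy Realization for Controllable Systems}\label{sec:linear}

Theorem~\ref{thm:infinite} shows that reproducing the sliced velocity can be too expensive. We can instead generate the sliced trajectory inside the controller and use its current value as a terminal condition.

Consider $\dot x=Ax+Bu$ with a constant controllable pair $(A,B)$, and a target $\mathcal N(m_1,\Sigma_1)$ with $\Sigma_1\succ0$. Define
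\[
z(t):=\Sigma_1^{-1/2}\bigl(e^{A(1-t)}x(t)-m_1\bigr),\quad
C_t:=\Sigma_1^{-1/2}e^{A(1-t)}B,\quad
\mathcal G_t:=\int_t^1C_\tau C_\tau^\top\rmd\tau .
\]
Then $\dot z=C_tu$, and $\mathcal G_t\succ0$ for $t<1$. Let $X_s$ follow a sliced flow from $X_0=z(0)$, let $s(t)=\int_0^t\lambda_*$, and apply the classical minimum-energy law
\begin{equation}\label{eq:track}
u(t)=C_t^\top\mathcal G_t^{-1}\bigl(X_{s(t)}-z(t)\bigr).
\end{equation}
This controller is causal and has the internal state $X_{s(t)}$. The only transport maps it uses are those between projections of the law of this internal state and of the target.

\begin{theorem}[\bf Exact steering with finite energy]\label{thm:linear}
Suppose that $x(0)\sim\rho_0\in\Pac$ with $H_0<\infty$. Under \eqref{eq:track}, the state converges almost surely as $t\nearrow1$, its limit has law $\mathcal N(m_1,\Sigma_1)$, and $\int_0^1\bbE|u(t)|^2\rmd t<\infty$.
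\end{theorem}

\begin{proof}
The law of $z(0)$ is an invertible affine image of $\rho_0$, so Theorem~\ref{thm:finite} applies to it. Set $d:=X_\infty-z$ and $\mathcal V:=d^\top\mathcal G_t^{-1}d$. From $\dot{\mathcal G}_t=-C_tC_t^\top$, we obtain
\[
\dot{\mathcal V}+|u|^2=|u-C_t^\top\mathcal G_t^{-1}d|^2
=|C_t^\top\mathcal G_t^{-1}(X_{s(t)}-X_\infty)|^2 .
\]
The matrix $\mathcal G_t$ is analytic in $t$, so $\|\mathcal G_t^{-1}\|$ grows at most like a power of $(1-t)^{-1}$. By \eqref{eq:length}, $\bbE|X_{s(t)}-X_\infty|^2$ decays faster than every power of $1-t$. The right-hand side is therefore integrable in time and in expectation. Since $\mathcal V\ge0$ and $\bbE\mathcal V(0)<\infty$, the energy is finite and $\mathcal V$ is almost surely bounded. Hence $|d|^2\le\|\mathcal G_t\|\mathcal V\to0$, and $x(t)\to m_1+\Sigma_1^{1/2}X_\infty$.
\end{proof}

\section{Conclusion}

For finite-entropy initial laws and a Gaussian target, the averaged sliced feedback can be run with finite $L^p$ effort for every $p<2$, while its quadratic energy may be infinite for every gain that reaches the target. The divergence comes from small amounts of mass that move at different times, and a dynamic controller avoids it. Our counterexample is three-dimensional and has an unbounded density. We have not determined whether infinite energy can occur in other dimensions or for bounded initial densities.

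\begin{thebibliography}{CCCF26}
\bibitem[AGS08]{AGS08} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.
\bibitem[Bon13]{Bon13} N.~Bonnotte. \emph{Unidimensional and evolution methods for optimal transportation}. PhD thesis, Universit\'e Paris-Sud and Scuola Normale Superiore, 2013.
\bibitem[CCCF26]{CCCF26} L.~Chizat, M.~Colombo, R.~Colombo, and X.~Fern\'andez-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.
\bibitem[CDL08]{CDL08} G.~Crippa and C.~De Lellis. Estimates and regularity results for the DiPerna--Lions flow. \emph{J. Reine Angew. Math.}, 616:15--46, 2008.
\bibitem[CGP17]{CGP17} Y.~Chen, T.~T. Georgiou, and M.~Pavon. Optimal transport over a linear dynamical system. \emph{IEEE Trans. Automat. Control}, 62(5):2137--2152, 2017.
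\bibitem[ChS26]{ChS26} B.~Choi and G.~Seo. Smooth and stable spurious critical points of the sliced-Wasserstein loss. arXiv:2612.44910.
\bibitem[CS25]{CS25} G.~Cozzi and F.~Santambrogio. Long-time asymptotics of the sliced-Wasserstein flow. \emph{SIAM J. Imaging Sci.}, 18(1):1--19, 2025.
\bibitem[CS26]{CS26} G.~Cozzi and F.~Santambrogio. $\lambda$-geodesic convexity of the squared sliced-Wasserstein distance. arXiv:2610.20972.
\bibitem[ID26a]{ID26a} K.~Ito and A.~Dong. Sliced Wasserstein steering between Gaussian measures. arXiv:2604.22807.
\bibitem[ID26b]{ID26} K.~Ito and A.~Dong. Distribution steering via sliced optimal transport control. arXiv:2608.12828.
\bibitem[Nat86]{Nat86} F.~Natterer. \emph{The Mathematics of Computerized Tomography}. Teubner and Wiley, 1986.
\bibitem[PKD07]{PKD07} F.~Piti\'e, A.~C. Kokaram, and R.~Dahyot. Automated colour grading using colour distribution transfer. \emph{Comput. Vis. Image Underst.}, 107:123--137, 2007.
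\bibitem[PS23]{PS23} S.~Park and D.~Slep\v{c}ev. Geometry and analytic properties of the sliced Wasserstein space. arXiv preprint, 2023.
\bibitem[TBN26]{TBN26} G.~Thurin, C.~Boyer, and K.~Nadjahi. Convergence rates for distribution matching with sliced optimal transport. arXiv:2602.10691.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:basic}}\label{app:basic}

\emph{Existence.} Existence goes back to \cite{Bon13}; see also \cite[Theorem~2.5]{CS26}. We give a construction that visibly preserves radial symmetry. Consider the linearly interpolated Euler scheme with step $h<1$. The field $v[\rho](x)+x/n$ is monotone, so a step of size $\tau\le h$ multiplies distances by at least $1-\tau/n$. On bounded time intervals, the initial point is thus a uniformly Lipschitz function of the current point, and the laws $\rho_s^h$ are uniformly absolutely continuous. The bound $\|v[\rho]\|_{L^2(\rho)}\le1+\|x\|_{L^2(\rho)}$ gives locally uniform bounds on their second moments and $W_2$ speeds.

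A subsequence therefore converges narrowly, at every time, to a locally $W_2$-Lipschitz curve in $\Pac$. For each $\theta$, the projected distribution functions converge uniformly. Hence $(X,T_\theta(\theta^\top X))$ converges in law, with bounded second moments. This allows passage to the limit in the weak continuity equation. Each step of the construction preserves radial symmetry.

\emph{Dissipation.} Let $Y=X+\epsilon Z$, where $X\sim\rho_s$ and $Z\sim\gamma$ are independent, and let $\rho_s^\epsilon$ be the density of $Y$. Let $X'$ be a conditionally independent copy of $X$ given $Y$. The smooth positive density $\rho^\epsilon$ satisfies $\nabla\log\rho^\epsilon(Y)=\epsilon^{-2}(\bbE[X|Y]-Y)$, and this function has at most linear growth. The mollified continuity equation and the identity $\bbE[v(X)^\top(X-Y)]=0$ give
\[
-\frac{\rmd}{\rmd s}\int\rho^\epsilon\log\rho^\epsilon
=-\bbE[v(X)^\top\nabla\log\rho^\epsilon(Y)]
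=\frac1{2\epsilon^2}\bbE\bigl[(v(X)-v(X'))^\top(X-X')\bigr].
\]
The part $-x/n$ of $v$ contributes at least $-1$, because $\bbE|X-X'|^2\le2n\epsilon^2$. The remaining part is the $\sigma$-average of
\[
\frac12\iiint\frac{T_\theta(\theta^\top(z+\epsilon a))-T_\theta(\theta^\top(z+\epsilon a'))}{\epsilon}\,
\theta^\top(a-a')\,\frac{\rho(z+\epsilon a)\rho(z+\epsilon a')}{\rho^\epsilon(z)}\,
\gamma(\rmd a)\gamma(\rmd a')\,\rmd z .
\]
The integrand is nonnegative. On $\{\rho(z)>0\}$ it converges locally in measure to $T_\theta'(\theta^\top z)(\theta^\top(a-a'))^2\rho(z)$. By Fatou's lemma, the lower limit of this expression is at least $\int T_\theta'\rho_\theta$.

Mollification does not increase $\int\rho_0\log\rho_0$, and the relative entropy of $\rho_S^\epsilon$ is nonnegative. Moreover, $\frac{\rmd}{\rmd s}\frac12\bbE|X_s|^2=\iint yf_\theta\rho_\theta\,\rmd y\dth$. Integrating in time and letting $\epsilon\to0$ yields
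\begin{equation}\label{eq:entropy}
\int_0^S\!\!\iint(f_\theta'-yf_\theta)\rho_\theta\,\rmd y\dth\,\rmd s\le H_0 .
\end{equation}
On $I_\theta$, the relation $\rho_\theta=(1+f_\theta')\phi(T_\theta)$ gives
\[
(f_\theta'-yf_\theta)\rho_\theta=(f_\theta')^2\phi(T_\theta)+f_\theta^2\rho_\theta+\bigl(f_\theta\phi(T_\theta)\bigr)'.
\]
The function $f_\theta\phi(T_\theta)$ tends to zero at both ends of $I_\theta$. Indeed, $|T_\theta|\to\infty$ there, and at an infinite end $\phi(T_\theta)\le C\min(F_\theta,1-F_\theta)^{3/4}=O(|y|^{-3/2})$. Thus \eqref{eq:entropy} states that $\int_0^SJ\le H_0$. The other two bounds in \eqref{eq:basic} follow from $r^2\le J$ and \eqref{eq:descent}.

\emph{Determinism.} We use the logarithmic functional of Crippa and De Lellis \cite{CDL08}. Let $X_s$ and $X_s'$ be conditionally independent copies of the path given $X_0$. Put $g_\theta:=T_\theta'\phi(T_\theta)^{1/2}\mathbf 1_{I_\theta}$, and let $\mathcal M$ be the uncentered maximal operator. If $|T_\theta(y)|\ge|T_\theta(y')|$, then $\phi(T_\theta)\ge\phi(T_\theta(y))$ between $y$ and $y'$, so
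\[
|T_\theta(y)-T_\theta(y')|\le|y-y'|\,\phi(T_\theta(y))^{-1/2}\mathcal Mg_\theta(y).
\]
The $\rho_\theta$-mean of $\phi(T_\theta)^{-1/2}\mathcal Mg_\theta$ is $\int g_\theta\,\mathcal Mg_\theta\le C\int g_\theta^2=C\int T_\theta'\rho_\theta$. Consequently,
\[
\bbE\log\bigl(1+|X_S-X_S'|/\epsilon\bigr)\le C\int_0^S\!\!\iint T_\theta'\rho_\theta\,\rmd y\dth\,\rmd s .
\]
The right-hand side is finite by \eqref{eq:entropy} and does not depend on $\epsilon$. Hence $X_S=X_S'$ almost surely. \qed

\section{Proofs in Section~\ref{sec:finite}}\label{app:finite}

\subsection{Proof of Lemma~\ref{lem:local}}

The Sobolev estimates for the Radon transform used here are classical \cite{Nat86}, and their relevance to $SW_2$ is studied in \cite{PS23}. The time derivative of the sliced velocity is also computed in \cite[Section~3]{CS26}.

Write $G_\theta:=F_\theta-\Phi$ and $r_\theta:=W_2(\rho_\theta,\phi)$. For $g\in\{\Phi,\phi\}$, we have
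\[
|g(t)-g(y)|\,|g'(t)|\le C|t-y|\phi(t).
\]
For $g=\phi$, this follows by separating the cases $|t-y|\le|t|/2$ and $|t-y|>|t|/2$. If $t$ lies strictly between $y$ and $T_\theta(y)$, then $y$ lies between $t$ and $F_\theta^{-1}(\Phi(t))$. Express the square below as the integral of its derivative in $t$ and apply Fubini's theorem. This gives
\begin{equation}\label{eq:area}
\int\bigl(g(T_\theta(y))-g(y)\bigr)^2\rmd y\le C\int|t-F_\theta^{-1}(\Phi(t))|^2\phi(t)\,\rmd t=Cr_\theta^2 .
\end{equation}
Since $F_\theta$ is monotone and $\Phi$ is Lipschitz, it follows that
\begin{equation}\label{eq:kolm}
\|G_\theta\|_\infty^3\le C\|G_\theta\|_2^2\le Cr_\theta^2 .
\end{equation}

(a) The function $\theta\mapsto r_\theta$ is Lipschitz with constant $\|x\|_{L^2(\rho)}\le\sqrt n(1+r)$, and its $L^2(\sigma)$ norm is $r$. Hence $\sup_\theta r_\theta\le Cr^{2/(n+1)}$. Now use \eqref{eq:kolm} and \eqref{eq:window}. The tail bound follows by considering the $n$ coordinate directions.

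(b) Extend $\phi(T_\theta)f_\theta'$ by zero outside $I_\theta$. Then $\calR_\theta\mu=G_\theta'=\phi(T_\theta)f_\theta'+\phi(T_\theta)-\phi$. The Fourier slice theorem and \eqref{eq:area} give
\[
\|\mu\|_{H^{-m}}^2\le C\int\|G_\theta'\|_2^2\dth\le CJ,\qquad
\|\mu\|_{H^{-m-1}}^2\le C\int\|G_\theta\|_2^2\dth\le Cr^2 .
\]
By (a), on $I:=(-3L,3L)$ we have $|f_\theta|\le1$, $1/\phi(T_\theta)\lessapprox1$ and $|f_\theta|\lessapprox|G_\theta|$. Thus $v$ is a continuous gradient on $B_{3L}$, and
\[
\int\|f_\theta\|_{L^2(I)}^2\dth\lessapprox r^2,\qquad \int\|f_\theta\|_{H^1(I)}^2\dth\lessapprox J .
\]
For $i\in\{0,1\}$ and any family $h_\theta$, we claim that
\begin{equation}\label{eq:back}
\Bigl\|\kappa_{2L}\int h_\theta(\theta^\top\cdot)\dth\Bigr\|_{H^{m+i}}^2\le CL^C\int\|h_\theta\|_{H^i(I)}^2\dth .
\end{equation}
Indeed, for a test function $w$, the slice theorem gives
\[
\int\|\calR_\theta(\kappa_{2L}w)\|_{H^{-i}}^2\dth
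=C\int\frac{|\widehat{\kappa_{2L}w}(\xi)|^2}{(1+|\xi|^2)^i|\xi|^{n-1}}\,\rmd\xi\le CL^C\|w\|_{H^{-m-i}}^2 .
\]
On $|\xi|\le1$ we bounded the Fourier transform by its supremum and used integrability of $|\xi|^{1-n}$. Duality proves \eqref{eq:back}, and hence the first two bounds on $V$.

For $w\in H^{2n}\subset C^n$, write $\int V^\top w=\int V^\top(w/\gamma)(\rho-\mu)$. This shows that
\[
\|V\|_{H^{-2n}}\lessapprox\sqrt D+\|V\|_{H^m}\|\mu\|_{H^{-m}}\lessapprox\sqrt D+r\sqrt J .
\]
Therefore $\win{\|V\|_{H^{-2n}}^2}\lessapprox1/S$. Interpolation with $\win{\|V\|_{H^{m+1}}^2}\lessapprox1$ gives the last bound in (b).

(c) Set $q_\theta:=\phi f_\theta-G_\theta$ and
\[
Y(x):=\int\theta\,b(x,\theta)G_\theta(\theta^\top x)\dth,\qquad
Q(x):=\int\theta\,b(x,\theta)q_\theta(\theta^\top x)\dth .
\]
The continuity equation gives $\partial_sG_\theta=-\calR_\theta(\theta^\top j)$, so $\partial_sY=-P^*j$. The bound on $Y$ follows from \eqref{eq:back} applied to $\theta G_\theta/\phi$. Since $G_\theta(y)=\Phi(y+f_\theta(y))-\Phi(y)$, on $I$ we have
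\[
|q_\theta|+|q_\theta'|\le C(f_\theta^2+|f_\theta f_\theta'|),\qquad
|\partial_sq_\theta|=\Bigl|\frac{\phi}{\phi(T_\theta)}-1\Bigr|\,|\calR_\theta(\theta^\top j)|\lessapprox|f_\theta|\,\calR_\theta|j| .
\]
Finally, $\int|f_\theta|\,\calR_\theta|j|\,\rmd y\le r_\theta\sqrt D$. Integration gives the two bounds on $Q$. \qed

\subsection{Proof of Lemma~\ref{lem:low}}

Let $w\in C_c^n(B_{2L})$. Multiplication by $C^n$ functions is bounded on $H^m$, so Lemma~\ref{lem:local}(b) gives
\begin{equation}\label{eq:weak1}
\win{\,|\langle v,w\rangle_\gamma-\textstyle\int j^\top w|\,}\le S^{-c}\|w\|_{C^n}.
\end{equation}
Also $|\int|w|^2\mu|\le\||w|^2\|_{H^{m+1}}\|\mu\|_{H^{-m-1}}\le S^{-c}\|w\|_{C^n}^2$. Since $|\int j^\top w|\le\sqrt D\|w\|_{L^2(\rho)}$, we obtain
\begin{equation}\label{eq:weak2}
\win{|\langle v,w\rangle_\gamma|}\le C\|w\|_{L^2(\gamma)}+S^{-c}\|w\|_{C^n}.
\end{equation}

Set $K:=\lfloor L\rfloor$. We claim that every polynomial field $w$ of degree at most $K$ satisfies
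\begin{equation}\label{eq:poly}
\win{|\langle v,\kappa_Lw\rangle_\gamma|}\le Ce^{-cL^2}\|w\|_{L^2(\gamma)}.
\end{equation}
Normalize $\|w\|_{L^2(\gamma)}=1$. The Hermite bound $|{\rm He}_k(y)|\le(|y|+\sqrt k)^k$ shows that $w$ and its derivatives of order at most $n+1$ are bounded by $C(L+|x|)^{2L}$.

Let $\partial_l^*:=x_l-\partial_l$, let $\widetilde w:=(1+\sum_l\partial_l^*\partial_l)^{-1}w$, and let $\Omega_{li}:=\partial_l\widetilde w_i-\partial_i\widetilde w_l$. The commutation rule $[\partial_i,\partial_l^*]=\delta_{il}$ gives the orthogonal decomposition
\[
w=\nabla\Bigl(\sum_l\partial_l^*\widetilde w_l\Bigr)+w^\sharp,\qquad w_i^\sharp:=\sum_l\partial_l^*\Omega_{li}.
\]
Since $v$ is a gradient and $\Omega$ is antisymmetric, $\sum_{i,l}\langle v_i,\partial_l^*(\kappa_L\Omega_{li})\rangle_\gamma=0$. Hence
\[
\langle v,\kappa_Lw^\sharp\rangle_\gamma=\sum_{i,l}\langle v_i,\Omega_{li}\,\partial_l\kappa_L\rangle_\gamma .
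\]
The test field on the right is supported in $\{L\le|x|\le L+1\}$ and has $C^n$ norm $e^{O(L\log L)}$. Thus \eqref{eq:weak2} gives the required bound for $w^\sharp$.

It remains to treat gradients. We have $P\nabla g=\nabla P_0g$, where $P_0g:=\int\bbE_\gamma[g\mid\theta^\top X]\dth$. The operator $P_0$ is a self-adjoint contraction that preserves each Hermite degree. Let $g$ have Hermite degree $k$, and let $g^\circ$ be its leading homogeneous part. Then $\bbE_\gamma[g\mid\theta^\top X=y]=g^\circ(\theta){\rm He}_k(y)$, and $g$ is an orthogonal projection of $g^\circ$. Therefore
\[
\langle g,P_0g\rangle_\gamma=k!\int g^\circ(\theta)^2\dth
=\frac{k!\,\|g^\circ\|_{L^2(\gamma)}^2}{n(n+2)\cdots(n+2k-2)}\ge n^{-k}\|g\|_{L^2(\gamma)}^2 .
\]
The polynomial gradients of degree at most $K$ thus have an orthonormal basis of $O(K^n)$ fields satisfying $Pw=\beta w$, with $n^{-K-1}\le\beta\le1$.

For such a field, put $d:=P(\kappa_Lw)-\beta\kappa_Lw$. Everywhere, $|d|\le e^{O(L\log L)}$. On $B_{L/2}$ we have $d=-P((1-\kappa_L)w)$. The conditional expectations defining this term involve only transverse Gaussian components of norm at least $L/2$, so $|d|\le Ce^{-cL^2}$ there. Lemma~\ref{lem:local}(a) now gives $\|d\|_{L^2(\rho)}\le Ce^{-cL^2}$.

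By Lemma~\ref{lem:local}(c), the function $y(s):=\langle v_s,\kappa_Lw\rangle_\gamma$ satisfies
\[
\dot y=-\beta\int j^\top\kappa_Lw-\int j^\top d+\int\kappa_Lw^\top\partial_sQ .
\]
By \eqref{eq:weak1} and \eqref{eq:window}, $\win{|\dot y+\beta y|}\le Ce^{-cL^2}$. Lemma~\ref{lem:local}(b) gives $|y(S)|\le S^{-c}$. Variation of constants yields $\win{|y|}\le C\beta^{-1}e^{-cL^2}$. Since $\beta^{-1}=e^{O(L)}$, summing over the basis proves \eqref{eq:poly}.

Finally, let $w\in C_c^N(B_L)$, and let $w_K$ be its $L^2(\gamma)$ projection onto polynomials of degree at most $K$. The Hermite expansion gives $\|w-w_K\|_{L^2(\gamma)}\le C_NK^{-N/2}\|w\|_{C^N}$. Write $w=\kappa_Lw_K+\kappa_L(w-w_K)$. Apply \eqref{eq:poly} to the first term and \eqref{eq:weak2} to the second, whose $C^n$ norm is at most $e^{O(L\log L)}\|w\|_{C^n}$. \qed

\subsection{Proof of Lemma~\ref{lem:density}}

Write $\pi:=1+\nu\ge0$, $\|\nu\|:=\|\nu\|_{H^{-m}}$ and $U^l:=\Delta_lU$. Since $m+1>n/2$, the series $\sum_lU^l$ converges uniformly. Let $\omega_l$ be the probability density proportional to $(1+4^l|x|^2)^{-n-1}$. The Fourier transform of $\omega_0$ decays rapidly, so
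\[
\|\omega_l*\nu\|_2+\|\Delta_l\nu\|_2\le C2^{ml}\|\nu\| .
\]
If $g$ has spectrum in $B_{2^{l+1}}$, a reproducing kernel gives $|g|\le C\omega_l*|g|$. Hence
\begin{equation}\label{eq:band}
\int|g|\pi\le C\int|g|(1+\omega_l*\nu)\le C\|g\|_1+C2^{ml}\|g\|_2\|\nu\| .
\end{equation}
Applying this to each $U^l$ proves \eqref{eq:den1}.

For \eqref{eq:den2}, let $l_0:=\lfloor(1-\eta)k\rfloor$ and $\bar U:=\sum_{l\le l_0}U^l$. By the choice of $\eta$,
\[
\Sigma:=\|\nu\|\sum_{l>l_0}2^{m\max(k,l)}\|U^l\|_2\le C2^{mk-(m+1/2)l_0}E\le C2^{-\eta k}E .
\]
Only frequencies of $\nu$ up to $2^{\max(k,l)+2}$ contribute to $\Delta_k(\nu U^l)$. The Cauchy--Schwarz inequality therefore gives $\|\Delta_k(\nu(U-\bar U))\|_1\le C\Sigma$.

Next, apply \eqref{eq:band} to translates of $\nabla U^l$, $l\le l_0$, and use Bernstein's inequality. This bounds the oscillation of $\bar U$:
\[
O:=\iint\omega_k(x-x')|\bar U(x)-\bar U(x')|(1+\pi(x'))\,\rmd x\,\rmd x'\le C2^{l_0-k}(\|U\|_1+E).
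\]
Since $|\nu|\le1+\pi$, we have $\|\Delta_k(\nu\bar U)-\bar U\Delta_k\nu\|_1\le CO$.

It remains to estimate $\bar U\Delta_k\nu$. Define
\[
h:=\frac{|\Delta_k\nu|}{\omega_k*\pi},\qquad \widetilde h:=\omega_k*h .
\]
As $\Delta_k\nu=\Delta_k\pi$ and $\pi\ge0$, we have $h\le C$, and hence $|\partial^\alpha\widetilde h|\le C_\alpha2^{k|\alpha|}$. The identity $h=|\Delta_k\nu|-h\,(\omega_k*\nu)$ gives $\|\widetilde h\|_2\le\|h\|_2\le C2^{mk}\|\nu\|$. By Jensen's inequality,
\[
\int\widetilde h^2\pi\le\int h^2\,(\omega_k*\pi)=\int h|\Delta_k\nu|\le C4^{mk}\|\nu\|^2 .
\]
Writing $|\Delta_k\nu|=h\,(\omega_k*\pi)$, we obtain
\[
\int|\bar U||\Delta_k\nu|\le CO+\int|\bar U|\widetilde h\pi
\le CO+\int|U|\widetilde h\pi+C\sum_{l>l_0}\int(\omega_l*|U^l|)\,\widetilde h\,(1+\nu).
\]
By the Cauchy--Schwarz inequality, the middle term is bounded by the last term of \eqref{eq:den2}. The Leibniz rule and interpolation give
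\[
\|(\omega_l*|U^l|)\widetilde h\|_{H^m}\le C2^{m\max(k,l)}\|U^l\|_2 .
\]
Together with the $L^2$ bound on $\widetilde h$, this bounds the final sum by $C\Sigma$ and proves \eqref{eq:den2}. \qed

\subsection{Proof of Lemma~\ref{lem:damp}}

We freeze the coefficients of $P$. Throughout this proof, $\Gamma$ denotes a factor $C_MR^{C_M}$ that may change from line to line. By the slice theorem, for every even function $\beta$ on the sphere, the operator $g\mapsto\int\beta(\theta)\calR_\theta g(\theta^\top\cdot)\dth$ is the Fourier multiplier $c_n\beta(\xi/|\xi|)|\xi|^{1-n}$, with $c_n>0$.

Fix $x\in B_{R+1}$ and set $a(x,\xi):=c_nb(x,\xi/|\xi|)|\xi|^{1-n}$. On the annulus $2^{k-2}\le|\xi|\le2^{k+2}$, the formula $b(x,\theta)=(2\pi)^{-m}e^{-(|x|^2-(\theta^\top x)^2)/2}$ gives $ce^{-R^2}\le2^{2mk}a\le C$. For multi-indices of order bounded in terms of $M$ and $n$, it also gives
\begin{equation}\label{eq:symbol}
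|\partial_x^\alpha\partial_\xi^\beta a|\le\Gamma2^{-k|\beta|}a,\qquad
|\partial_\xi^\beta e^{-\tau a}|\le\Gamma2^{-k|\beta|}e^{-\tau a/2}\quad(\tau\ge0).
\end{equation}
Let $\vartheta_0(\tau)$ and $\vartheta_1(\tau)$ be the suprema of $e^{-\tau a/2}$ and $ae^{-\tau a/2}$ over these $x$ and $\xi$. Since $ae^{-\tau a/2}\le\min(a,4/\tau)e^{-\tau a/4}$,
\begin{equation}\label{eq:theta}
\int_0^\infty\vartheta_0\,\rmd\tau\le Ce^{R^2}2^{2mk},\qquad \int_0^\infty\vartheta_1\,\rmd\tau\le CR^2 .
\end{equation}

Let $\mathcal A$ be the Fourier multiplier with symbol $a(x,\cdot)$, and set $g_\tau:=e^{-\tau\mathcal A}\psi_k(\cdot-x)$. In the definition of $P(\kappa\nabla g_\tau)$, expand $\kappa\,b(\cdot,\theta)$ about $x$ to degree $M+1$. As $\kappa=1$ near $x$, this gives
\[
P(\kappa\nabla g_\tau)=\nabla\mathcal Ag_\tau+K_\tau+K_\tau' .
\]
Here $K_\tau'$ comes from the Taylor remainder. The field $K_\tau$ is the sum, over $1\le|\alpha|\le M+1$, of the multipliers $\partial_x^\alpha a(x,\xi)\,\xi\xi^\top/(\alpha!|\xi|^2)$ applied to $(\cdot-x)^\alpha\nabla g_\tau$. All these terms have spectrum in the annulus. Let $\varpi(z):=2^{kn}(1+2^k|z|)^{-M-n-2}$. By \eqref{eq:symbol} and integration by parts in $\xi$, at the point $x+z$ we have
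\begin{equation}\label{eq:kernel}
|\nabla g_\tau|\le\Gamma2^k\vartheta_0(\tau)\varpi(z),\qquad
2^{-k}|\nabla\mathcal Ag_\tau|+|K_\tau|\le\Gamma\vartheta_1(\tau)\varpi(z).
\end{equation}
Moreover, $\nabla g_\tau$ and $\nabla\mathcal Ag_\tau$ are convolutions of $\psi_k$ with kernels that obey the same bounds. The derivatives of $\kappa b$ are uniformly bounded, so the Taylor remainder is $O(|z|^{M+2})$. Integrating it against $|\nabla g_\tau|$ over an arbitrary hyperplane gives
\[
\|K_\tau'\|_\infty\le\Gamma2^{-Mk}\vartheta_0(\tau).
\]

For $S\le s'\le s\le2S$ and $\tau=s-s'$, the equation for $Z$ yields
\[
\frac{\rmd}{\rmd s'}\int Z_{s'}^\top\nabla g_\tau
=\int(Z-\kappa j)^\top\nabla\mathcal Ag_\tau
-\int j^\top\bigl((1-\kappa)\nabla\mathcal Ag_\tau+K_\tau+K_\tau'\bigr)+\int h^\top\nabla g_\tau .
\]
At $s'=s$, the differentiated quantity equals $-\Delta_k\nabla\cdot Z_s(x)$. The support of $1-\kappa$ is at distance at least one from $x$, and $2^k\varpi\le2^{-Mk}$ at such distances. Integrating in $s'$ and using \eqref{eq:kernel}, we obtain
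\begin{align*}
2^{-k}|\Delta_k\nabla\cdot Z_s(x)|\le{}&\Gamma\vartheta_0(s-S)\,\varpi*|\Delta_kZ_S|(x)\\
&+\Gamma\int_S^s\vartheta_1(\tau)\;\varpi*\bigl(|\Delta_k(Z-\kappa j)|+2^{-k}|\kappa j|\bigr)(x)\,\rmd s'\\
&+\Gamma\int_S^s\Bigl(\vartheta_0(\tau)\,\varpi*|h|(x)+(\vartheta_0+\vartheta_1)(\tau)\,2^{-Mk}\|j\|_1\Bigr)\rmd s' .
\end{align*}
Integrate over $x\in B_{R+1}$ and $s\in[S,2S]$. The bounds \eqref{eq:theta}, $\|\varpi\|_1\le C$ and $\win{\|j\|_1}\le C$ complete the proof. \qed

\end{document}
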